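# Short proofs of the bounding and hardness theorems for robust influence maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short proofs of the two central theorems of Nannicini, Sartor, Traversi and Wolfler Calvo on robust influence maximization in the linear threshold model. The theorem behind their exact algorithm says that an activation set formulation bounds the worst-case influence of every feasible seed set from above, and is tight at the seed set used to build it. We derive it from one identity and one explicit solution, without strong duality or integrality lemmas. As in the original, the tolerance used to encode strict inequalities must be small enough. We also prove that the decision version of the worst-case influence problem is NP-complete, even with only node or only arc uncertainty, by adding a single node to an instance of Clique. As a by-product, we find the smallest big-M that is valid for the formulation on all instances with $n$ nodes and $q$ seeds: it is $2^{n-q}$.

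**Keywords** Influence maximization · Robust optimization · Activation sets · NP-completeness

**Mathematics Subject Classification** 90C11 · 90C17 · 68Q17

## 1 Introduction

In the linear threshold model of a social network, an actor becomes active once the total weight of the arcs from its active neighbors reaches its threshold. Influence maximization asks for $q$ initially active actors, called *seeds*, that lead to as many active actors as possible. In the robust version, an adversary sees the seeds and then spends two budgets, one to raise thresholds and one to lower arc weights. This paper is about the difficulty of computing the adversary's best response, and about bounding its outcome.

**Literature review** The algorithmic study of threshold models owes much to Kempe et al. [9]. The robust problem above, with budgets in the style of Bertsimas and Sim [1], is due to Nannicini et al. [11]. Two theorems carry their paper. Their Theorem 1 states that evaluating a given seed set is NP-complete. Their Theorem 4, which we call the *bounding theorem*, is what makes their Branch-and-Cut exact. It concerns a formulation based on minimal activation sets, a notion introduced by Fischetti et al. [4]. The proofs in [11] are the only ones known to us for these two statements.

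Two ideas that we use come from other settings. The first is that, once all degrees are equal, a clique has the smallest boundary possible for its size. This is a standard device for cut problems, see Downey et al. [3] and Fomin et al. [5, Theorem 13]. The adversary's problem resembles the unbalanced cut problem of Hayrapetyan et al. [6]. It also resembles influence maximization with partial incentives, which Demaine et al. [2] prove hard by a layered construction. The second idea is that the dual multipliers of a system of Horn clauses count how often each clause is used in a derivation, see Jeroslow and Wang [7]. Our explicit solution is such a count.

**Contributions of this paper** Our main contribution is a direct proof of the bounding theorem, under the same assumption as in [11] that the tolerance for strict inequalities is small enough. The original proof undoes the linearization of a bilinear program and applies strong duality. It then determines the optimum of the resulting LP by an induction along the diffusion [11, Proposition 3], and relates the diffusion to the adversary's problem by a second induction [11, Proposition 1]. We replace this chain by adding up the constraints over a set of nodes. One choice of the set gives the bound, and another gives its tightness.

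The original hardness proof is already short, so the gain there is smaller. It uses a three-layer network of set nodes and element nodes, with a budget tuned to the tolerance. Our network is the input graph plus one seed, all thresholds are equal, and one equation gives both directions for both kinds of uncertainty. The only outside results we use are the NP-completeness of Clique [8] and the polynomial-time solvability of rational linear programs [10]. Neither is needed for the bounding theorem.

Section 2 defines the model. Section 3 proves the hardness theorem, Sect. 4 proves the bounding theorem, and Sect. 5 concludes. Appendix A treats the tolerance, and Appendix B settles the big-M question raised in [11].

## 2 Problem formulation

Let $G=(V,E)$ be a directed graph on $n$ nodes, with thresholds $t_j\ge 0$ and arc weights $w_{ij}\ge 0$. We write $\delta^-(j)$ for the set of in-neighbors of $j$, and $y\in\{0,1\}^n$ for the incidence vector of the seeds. Given $B_N,B_A,\Delta_N\ge 0$ and $\Delta_A\in[0,1]$, a *scenario* is a pair $(\theta,\varphi)$ with

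$$
0\le\theta_j\le\Delta_N t_j,\qquad \sum_{j}\theta_j\le B_N,\qquad 0\le\varphi_{ij}\le\Delta_A w_{ij},\qquad \sum_{(i,j)}\varphi_{ij}\le B_A .
$$

**Definition 1** In a given scenario, the *excess* of $X\subseteq V$ at node $j$ is

$$
\mathrm{ex}_j(X)=\sum_{i\in X\cap\delta^-(j)}(w_{ij}-\varphi_{ij})-(t_j+\theta_j).
$$

The set $X$ *activates* $j$ if $\mathrm{ex}_j(X)\ge 0$. It is *closed* if it activates no node outside $X$.

Since $\varphi\le w$, a superset of a set that activates $j$ also activates $j$. The *robust influence* of $y$ is

$$
\mathrm{RI}(y)=\min\{\,|X| : X \text{ contains the seeds of } y \text{ and is closed in some scenario}\,\}. \tag{1}
$$

This is the worst-case number of active nodes, because the diffusion stops at a closed set and never leaves a closed set that contains the seeds.

Problem (1) is problem (1) of [11], with $X$ the support of their vector $x$. There are two differences in presentation. First, [11] sets $\varphi_{ij}=0$ for $i\notin X$. This does not affect the value, as those entries do not occur in $\mathrm{ex}_j(X)$. Second, [11] encodes $\mathrm{ex}_j(X)<0$ as $\mathrm{ex}_j(X)\le-\epsilon$ for a small enough $\epsilon>0$. Appendix A checks that both theorems carry over to that encoding.

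## 3 Hardness of the robust problem

We consider the following decision problem.

**Problem** (Robust Influence)
**Input:** rational data as in Sect. 2, a seed vector $\bar y$, and an integer $k$.
**Output:** whether $\mathrm{RI}(\bar y)\le k$.

**Theorem 1** ([11, Theorem 1]) *Robust Influence is NP-complete. It remains so under either of the restrictions $B_N=0$ and $B_A=0$.*

*Proof* The set $X$ is a certificate. To test whether it is closed in some scenario, maximize $\eta\le 1$ over all scenarios subject to $\mathrm{ex}_j(X)\le-\eta$ for $j\notin X$. This is a linear program, and we check that its optimum is positive.

For hardness we reduce from Clique: given a simple graph $H$ on $\{1,\dots,m\}$ and $1\le r\le m$, decide whether $H$ has $r$ pairwise adjacent vertices. Direct each edge of $H$ toward its larger endpoint and give it weight 1. Add a node $0$, the only seed. Join it to every $j\ge1$ by an arc that brings the total weight entering $j$ to $2m$, so that $w_{0j}\ge m+1$. Let all thresholds be $m$, and set

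$$
\Delta_N=2,\qquad \Delta_A=1,\qquad k=m+1-r,\qquad B=rm-\tbinom r2+1 .
$$

The budgets $(B_N,B_A)$ are either $(B,0)$ or $(0,B)$.

For a set $X\ni 0$ and a node $j\notin X$, let $d_j$ be the number of in-neighbors of $j$ outside $X$. Let $c_j=\theta_j+\sum_{i\in X\cap\delta^-(j)}\varphi_{ij}$ be the amount spent on $j$. Then

$$
\mathrm{ex}_j(X)=m-d_j-c_j. \tag{2}
$$

Let $K$ be a clique of size $r$, and take $X=V\setminus K$, so that $|X|=k$ and $\sum_{j\in K}d_j=\binom r2$. Spend $c_j=m-d_j+1/r$ on each $j\in K$, for a total of $B$. Since $0<c_j\le m+1$, this amount can be put entirely on $\theta_j$ or entirely on $\varphi_{0j}$. By (2), $X$ is closed.

In the other direction, let $X\ni0$ be closed in some scenario, with $|X|\le k$. Let $K$ consist of the $r$ smallest nodes outside $X$. As arcs point toward larger nodes, $\sum_{j\in K}d_j$ is the number of edges of $H$ inside $K$. By (2) we have $d_j>m-c_j$ on $K$, so this number exceeds $rm-B=\binom r2-1$. Hence $K$ is a clique. □

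The network is acyclic and its data are integers of magnitude $O(m^2)$. Thus, like the original reduction, this one proves strong NP-completeness on acyclic graphs.

## 4 Activation set formulation for the robust problem

Fix $\bar y\in\{0,1\}^n$, together with a set $\bar X$ and a scenario that attain $\mathrm{RI}(\bar y)$ in (1). In this section, "activates" and "closed" refer to this scenario.

**Definition 2** For $j\in V$, let $\mathcal C^{\bar y}_j$ be the collection of inclusion-minimal subsets of $\delta^-(j)$ that activate $j$. Let $\mathcal C^e_j\supseteq\mathcal C^{\bar y}_j$ be any collection of subsets of $\delta^-(j)$. For $S\in\mathcal C^e_j$, put

$$
b_{j,S}=\begin{cases}|S|-1&\text{if } S\in\mathcal C^{\bar y}_j,\\ |S|&\text{otherwise.}\end{cases}
$$

In [11], $\mathcal C^e_j$ consists of the sets that are minimal for some perturbation within the bounds given by $\Delta_N$ and $\Delta_A$, which is one such choice. Sums over $(j,S)$ below range over $j\in V$ and $S\in\mathcal C^e_j$. With the auxiliary objective variable eliminated, the formulation of [11] reads:

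$$
\left.
\begin{aligned}
\max_{\pi,\mu,y}\quad & f:=\sum_{(j,S)}b_{j,S}\,\pi_{j,S}+\sum_{j\in V}\mu_j\\
\forall i\in V\quad & \rho_i:=\sum_{(j,S):\,i\in S}\pi_{j,S}-\sum_{S\in\mathcal C^e_i}\pi_{i,S}+\mu_i\le 1\\
\forall i\in V\quad & y_i=0\Rightarrow\mu_i=0\\
& \sum_{i\in V}y_i=q,\qquad \pi\le0,\qquad \mu\ge0,\qquad y\in\{0,1\}^n .
\end{aligned}
\right\}\qquad(\text{R-IMP-}\bar y)
$$

For a vector $\tilde y\in\{0,1\}^n$ with $q$ seeds, let $v(\tilde y)$ be the optimum when $y$ is fixed to $\tilde y$.

**Theorem 2** ([11, Theorem 4]) *Every $\tilde y\in\{0,1\}^n$ with $q$ seeds satisfies $v(\tilde y)\ge\mathrm{RI}(\tilde y)$. Equality holds if $\tilde y=\bar y$.*

*Proof* Fix $y=\tilde y$, and let $X$ be any set containing the seeds. Since $\mu$ vanishes outside $X$, adding up the rows indexed by $X$ gives

$$
\sum_{i\in X}\rho_i-f=\sum_{(j,S)}\Big(|S\cap X|-\mathbb 1_{j\in X}-b_{j,S}\Big)\,\pi_{j,S}. \tag{3}
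$$

*The bound.* List the seeds. As long as the listed nodes activate an unlisted node $j$, append $j$ and choose a set $S_j\in\mathcal C^{\bar y}_j$ of earlier nodes. The final set $A$ of listed nodes is closed, so $|A|\ge\mathrm{RI}(\tilde y)$ by (1). Going through the list backward, define

$$
p_i=1+\sum_{j:\,i\in S_j}p_j\qquad(i\in A). \tag{4}
$$

Set $\mu_i=p_i$ for the seeds, $\pi_{i,S_i}=-p_i$ for the other nodes of $A$, and all remaining entries of $\pi,\mu$ to zero. Then $\rho_i=1$ on $A$ by (4), and $\rho_i=0$ elsewhere, so this solution is feasible. In (3) with $X=A$, each nonzero $\pi_{j,S_j}$ has coefficient $|S_j|-1-(|S_j|-1)=0$. Therefore $f=|A|\ge\mathrm{RI}(\tilde y)$.

*Tightness.* If $X$ is closed, every coefficient in (3) is nonpositive. Indeed, a positive coefficient requires $S\in\mathcal C^{\bar y}_j$, $S\subseteq X$ and $j\notin X$, and then $X$ activates a node outside itself. Since $\pi\le 0$, every feasible solution thus satisfies

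$$
f\le\sum_{i\in X}\rho_i\le|X|. \tag{5}
$$

When $\tilde y=\bar y$ we may take $X=\bar X$, and we obtain $v(\bar y)\le|\bar X|=\mathrm{RI}(\bar y)$. □

Inequality (5) is weak duality written out for the incidence vector of $X$. With $X=A$, it shows that the solution given by (4) is optimal for every $\tilde y$, so that $v(\tilde y)=|A|$.

## 5 Conclusions

Both theorems follow quickly once the adversary is viewed as choosing a closed set. Hardness comes from counting the edges among the first nodes outside that set, and the bounding theorem comes from adding up the constraints inside it. The second proof uses only the fact that a superset of an activating set is activating. It therefore applies unchanged to any monotone activation rule and any nonempty family of scenarios.

## A The tolerance $\epsilon$

Let $\mathrm{RI}_\epsilon$ be defined as in (1), but with the requirement $\mathrm{ex}_j(X)\le-\epsilon$ for all $j\notin X$. This is the value of the mixed-integer program in [11], and $\mathrm{RI}\le\mathrm{RI}_\epsilon$.

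Theorem 1 holds for $\mathrm{RI}_\epsilon$ with every rational $\epsilon>0$. The certificate is checked by the same linear constraints with $\eta$ fixed to $\epsilon$ (dropping $\eta\le 1$). For hardness, multiply the weights, thresholds and budget by $r\epsilon$, which leaves $\mathrm{RI}$ unchanged. A clique now gives excesses equal to $-\epsilon$, so $\mathrm{RI}_\epsilon(\bar y)\le k$. In the other direction, $\mathrm{RI}_\epsilon(\bar y)\le k$ implies $\mathrm{RI}(\bar y)\le k$, which gives a clique.

Theorem 2 holds for $\mathrm{RI}_\epsilon$ under either meaning of "small enough":

- *$\epsilon$ is below a positive constant depending on the instance.* Choose an optimal solution of (1) for each of the finitely many $y$. For small $\epsilon$, all their strict inequalities hold with margin $\epsilon$. Then $\mathrm{RI}_\epsilon=\mathrm{RI}$, and every optimal solution of the former is optimal for the latter.
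- *No excess in the scenario chosen for $\bar y$ lies in $(-\epsilon,0)$.* This holds, for example, if all perturbed weights and thresholds are multiples of $\epsilon$. Closed sets then have margin $\epsilon$, and the proof applies word for word.

Some such assumption is necessary. Take four nodes, arcs $(1,2)$ and $(1,3)$, unit weights and thresholds, $q=\Delta_N=1$, $B_A=0$ and $B_N=\epsilon\le1$. The scenario $\theta_2=\theta_3=\epsilon/2$ is optimal for the seed 4. In this scenario $\{1\}$ is closed, so the seed 1 has $v=1$, whereas it has $\mathrm{RI}_\epsilon=2$.

## B Big-M discussion

Nannicini et al. [11, Appendix B] look for a constant $U$ such that the indicator constraints can be replaced by $\mu_i\le Uy_i$. They show that $U=n$ fails, and report numerical examples in which $U=n^2$ fails. Recursion (4) gives the exact answer in terms of $n$ and $q$.

**Proposition 1** *Let $1\le q\le n$. With $U=2^{n-q}$, the replacement preserves $v(\tilde y)$ for every $\tilde y$ with $q$ seeds. There is an instance with $n$ nodes, $q$ seeds and no uncertainty in which every smaller $U\ge 0$ lowers the optimum.*

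*Proof* The list in the proof of Theorem 2 has $h\le n-q$ nodes that are not seeds. By (4), their values $p_i$, read backward, are at most $1,2,4,\dots,2^{h-1}$. Each seed therefore has $\mu_i=p_i\le2^h$, and this solution is optimal.

For the second claim, give the nodes $1,\dots,q$ threshold 1 and no entering arcs. Give each $j>q$ threshold $j-1$ and a unit arc from every $i<j$, so that its only activation set is $S_j=\{1,\dots,j-1\}$. Take $\mathcal C^e_j=\mathcal C^{\bar y}_j$. The optimum is $n$, attained by the seeds $1,\dots,q$. No other seed set attains it, by (5), because $V\setminus\{i\}$ is closed for $i\le q$. Identity (3) with $X=V$ reads $f=\sum_i\rho_i$, so $f=n$ forces $\rho_i=1$ for all $i$. These equations are (4), and they give $\mu_1=2^{n-q}$. □
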